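\documentclass[a4paper,12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{example}{Example}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\inter}{\operatorname{int}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\eps}{\varepsilon}

\title{Linear Duality with Reversed Constraints:\\
the Complete Linear and Nonlinear Obstructions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\sloppy
\maketitle

\begin{abstract}
Bludov recently used covering theorems to show that complementary slackness
survives sublinear perturbations of a linear program. Under central symmetry,
it also survives a reversal of the signs of some multipliers. We determine
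exactly which sign patterns are admissible, assuming only regularity at
infinity.

The reversed constraints cut out a region $D$ of the sphere at infinity.
A complementary point exists for every sublinear perturbation if and only if
$\chi(D)\neq1$. It exists for every \emph{linear} program with the given data
at infinity if and only if $D$, with its corners rounded, is not
diffeomorphic to a ball. Thus linear duality holds in many cases where the
corresponding covering theorem is false. We also bound the number of
complementary points by the homology of $D$, with equality attained in the
simply connected high-dimensional case.

As consequences, a finite symmetry group forces the perturbed theorem exactly
when it has prime power order, and forces the linear theorem exactly when it
is not an Oliver group. The validity of the linear theorem for a given sign
pattern is undecidable. For programs in seven variables, the purely
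topological form of our criterion is equivalent to the smooth
four-dimensional Poincar\'e conjecture.
\end{abstract}

\section{Introduction}

Let $d\geq2$, and let $p_1,\ldots,p_m\in\R^d$ be nonzero vectors whose convex
hull $P$ has the origin in its interior. Given continuous functions
$f_i:\R^d\to\R$, consider the program
\begin{equation}\label{Program}
 \min\{t:\ t\geq\phi_i(y)\ \ (i\in[m])\},\qquad
 \phi_i(y)=\langle p_i,y\rangle+f_i(y).
\end{equation}
Put $\Phi=\max_i\phi_i$, and let $I(y)=\{i:\phi_i(y)=\Phi(y)\}$ be the set of
active constraints. Our starting point is the following pair of results.

\begin{theorem}[Linear duality]\label{Classical}
If all $f_i$ are constant, then $0\in\conv\{p_i:i\in I(y)\}$ for some $y$.
\end{theorem}

Such a point $y$ solves \eqref{Program}, and the convex coefficients solve
the dual program.

\begin{theorem}[Bludov \cite{Bludov}]\label{Known}
Suppose that $f_i(y)=o(\|y\|)$ for every $i$.
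\begin{enumerate}
\item There is a point $y$ with $0\in\conv\{p_i:i\in I(y)\}$.
\item Let the $p_i$ be the vertices of a centrally symmetric simplicial
polytope, and let the signs $\eps_i=\pm1$ agree at opposite vertices. Then
there is a point $y$ with $0\in\conv\{\eps_ip_i:i\in I(y)\}$.
\end{enumerate}
\end{theorem}

The first assertion is a case of \cite[Theorem~3]{Bludov}, whose general form
implies Scarf's core theorem \cite{Scarf}. The second is the statement to
which the proof of \cite[Theorem~5]{Bludov} reduces antipodal complementary
slackness. In cooperative games, changing a sign amounts to replacing a
coalition by its complement; Bludov and Musin \cite{BludovMusin} use this
operation to treat games with threats. All these proofs show that a certain
cover of a large sphere has nonzero degree in the sense of
\cite{Musin,BludovBalanced}. The last section of \cite{Bludov} points to
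analogues for cyclic groups of prime power order.

This leaves three questions. For which signs does the conclusion hold? Does
the covering method prove everything that is true for linear programs? Which
groups can replace central symmetry? We answer all three.

\begin{definition}[Signed configurations]
A \emph{signed configuration} is a family $V=(p_i,\eps_i)_{i\in[m]}$ with
$p_i$ as above and $\eps_i=\pm1$. The indices in $R=\{i:\eps_i=-1\}$ are
\emph{reversed}. A set $J\subseteq[m]$ is \emph{balanced} if
$0\in\conv\{\eps_ip_i:i\in J\}$, and a face $Q$ of $P$ is balanced if
$\{i:p_i\in Q\}$ is. A point $y$ is \emph{complementary} for \eqref{Program}
if $I(y)$ is balanced.

The configuration is \emph{regular} if no proper face of $P$ is balanced. It
is \emph{simplicial} if the $p_i$ are the distinct vertices of a simplicial
polytope.
\end{definition}

Regularity is the condition under which the degree at infinity is defined.
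A simplicial configuration is regular for every choice of signs, since the
vertices of each proper face are linearly independent.

\begin{definition}[Linear programs of a given type]
An \emph{extension} of $V$ is obtained by appending finitely many nonzero
points of $\inter P$, with arbitrary signs. A \emph{linear program of type
$V$} is a program \eqref{Program} over $V$ or an extension of $V$ in which
every $f_i$ is a constant $b_i$.
\end{definition}

The appended constraints are inactive outside a bounded set. So the type
prescribes the behavior of the program at infinity, as a boundary condition
does in a covering theorem.

\begin{definition}[Reversed region]
The \emph{reversed region} of $V$ is
\[
 D=D(V)=\{u\in S^{d-1}:\ \langle p_i,u\rangle=\max_j\langle p_j,u\rangle
 \text{ for some }i\in R\}.
\]
\end{definition}

For simplicial $V$, the region $D$ is the radial image of the union of the
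reversed facets of the polar polytope. By the nerve theorem it is homotopy
equivalent to the subcomplex $K_R$ of $\partial P$ induced on the reversed
vertices. For every regular $V$, rounding the corners of $D$ gives a smooth
compact $(d-1)$-manifold $\widehat D\subseteq S^{d-1}$, possibly empty. It is
homeomorphic to $D$ and well defined up to smooth isotopy; see
Section~\ref{sec:Prelim}.

\begin{theorem}[Perturbed programs]\label{Perturbed}
Let $V$ be regular. If $\chi(D)\neq1$, then \eqref{Program} has a
complementary point for all continuous $f_i(y)=o(\|y\|)$. If $\chi(D)=1$,
there are continuous compactly supported $f_i$ for which it has none.
\end{theorem}

This contains Theorem~\ref{Known}. In its first assertion $D$ is empty. In
the second, the antipodal map acts freely on $D$, so $\chi(D)$ is even.

Our main result is the criterion for linear programs.

\begin{theorem}[Linear duality with reversed constraints]\label{Linear}
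Let $V$ be regular. Every linear program of type $V$ has a complementary
point if and only if $\widehat D$ is not diffeomorphic to the closed ball
$\Ball^{d-1}$.
\end{theorem}

We can also count the solutions. Call a complementary point
\emph{nondegenerate} if exactly $d+1$ constraints are active there, their
vectors $p_i$ are affinely independent, and the origin is interior to the
convex hull of their vectors $\eps_ip_i$. Call a linear program nondegenerate
if all its complementary points are. Put
\[
 \mu(D)=\sum_{k\geq-1}
 \bigl(\operatorname{rank}\widetilde H_k(D;\mathbb Z)+2\tau_k\bigr),
\]
where $\tau_k$ is the least number of generators of the torsion subgroup of
$\widetilde H_k(D;\mathbb Z)$. In particular, $\mu(\emptyset)=1$.

\begin{theorem}[Number of complementary points]\label{Count}
Let $V$ be regular.
\begin{enumerate}
\item Every nondegenerate linear program of type $V$ has at least $\mu(D)$
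complementary points.
\item If $\widehat D$ has a handle decomposition with $n\geq1$ handles, then
some nondegenerate linear program of type $V$ has exactly $n-1$ complementary
points.
\item If $d\geq7$ and both $D$ and $\partial D$ are simply connected, the
bound $\mu(D)$ is attained.
\end{enumerate}
\end{theorem}

\begin{example}
In $\R^3$ put $e=(1,1,1)$ and take the eight points
$\pm e_1,\pm e_2,\pm e_3,\pm e/2$. Their convex hull is an octahedron with
pyramids over two opposite facets. Reverse $e_1,e_2,e_3$ and $-e/2$. Then
$K_R$ is the disjoint union of a circle and a point, so $\chi(D)=1$ and
$\mu(D)=2$. Placing $k$ copies in complementary subspaces of $\R^{3k}$
replaces $K_R$ by its $k$-fold join. For these $8k$ constraints, every linear
program has a complementary point, and every nondegenerate one has at least
$2^k$. Yet a compactly supported perturbation can have none.
\end{example}

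Even the homotopy type of $D$ does not decide the linear problem. Every
smooth domain in the sphere occurs as $\widehat D$ up to isotopy. For
instance, Mazur's contractible domain in $S^4$ \cite{Mazur} is not a ball,
so it forces a complementary point.

For a finite group $G$, call $V$ \emph{$G$-symmetric} if $G$ acts
orthogonally on $\R^d$ without nonzero fixed vectors and preserves both the
set of reversed points and the set of unreversed points. No symmetry is
required of the $f_i$ or of appended constraints. Recall that $G$ is an
\emph{Oliver group} if it has no chain
$G_0\trianglelefteq G_1\trianglelefteq G$ in which $G_1/G_0$ is cyclic and
$G_0$ and $G/G_1$ have prime power order, possibly $1$.

\begin{theorem}[Symmetric complementary slackness]\label{Groups}
Let $G$ be a nontrivial finite group.
\begin{enumerate}
\item A complementary point exists for all regular $G$-symmetric $V$ and all
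continuous $f_i(y)=o(\|y\|)$ if and only if $|G|$ is a prime power.
\item A complementary point exists for all regular $G$-symmetric $V$ and all
linear programs of type $V$ if and only if $G$ is not an Oliver group.
\end{enumerate}
In both cases the counterexamples can be chosen with $V$ simplicial.
\end{theorem}

So the linear theorem holds for all cyclic and dihedral groups and fails for
$A_5$, whereas the perturbed theorem already fails for $\mathbb Z_6$.

The criterion of Theorem~\ref{Perturbed} is checked by counting faces. The
next result shows that Theorem~\ref{Linear} admits no such simplification.

\begin{theorem}\label{Recognition}
\leavevmode
\begin{enumerate}
\item No algorithm decides, for a simplicial signed configuration $V$ with
rational coordinates, whether every linear program of type $V$ has a
complementary point.
\item Let $(T_d)$ be the statement of Theorem~\ref{Linear} in $\R^d$ with
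``diffeomorphic'' replaced by ``homeomorphic''. Then $(T_d)$ holds for
$d\neq5,6$. The statement $(T_5)$ is equivalent to the smooth
four-dimensional Schoenflies conjecture, and $(T_6)$ is equivalent to the
smooth four-dimensional Poincar\'e conjecture.
\end{enumerate}
\end{theorem}

Several ingredients have a history. The degree computation rests on Morse's
index formula \cite{Morse}. The principle that a gradient structure detects
more than the degree is familiar from Morse and Conley theory \cite{Conley}.
The lower bound in Theorem~\ref{Count} uses the sweep of Bruggesser and Mani
\cite{BruggesserMani}, and is close to the analysis of induced subcomplexes
under a bistellar move by Bagchi and Datta \cite[Lemma~3.4]{BagchiDatta}.
Hypersurfaces described by signs on a polytope appear in Viro's patchworking
\cite{Viro}, differences of support functions in the theory of virtual
polytopes \cite{PukhlikovKhovanskii}, and flips produced by moving facets in
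\cite{McMullen}. The first part of Theorem~\ref{Groups} parallels Bartsch's
characterization of $p$-groups by the Borsuk--Ulam property \cite{Bartsch},
and the second part uses Oliver's theorem \cite{Oliver}. The main new steps
are the identification of the smooth type of $\widehat D$ as the complete
linear obstruction, and the construction of a linear program from a handle
decomposition.

Section~\ref{sec:Prelim} classifies transverse pairs of convex sets.
Section~\ref{sec:Perturbed} treats perturbed programs and
Section~\ref{sec:Linear} treats linear programs.
Section~\ref{sec:Groups} deduces Theorems~\ref{Groups}
and~\ref{Recognition}. Section~\ref{sec:KKMS} removes the symmetry assumption
from the relabeled KKMS theorem of \cite{BludovMusin}, and
Section~\ref{sec:Conclusion} discusses the scope of the results.

\section{Topological preliminaries}\label{sec:Prelim}

All convex sets in this section are nonempty and compact. For such a set
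$A\subseteq\R^d$, write
\[
 h_A(u)=\max_{a\in A}\langle a,u\rangle,\qquad
 A[u]=\{a\in A:\langle a,u\rangle=h_A(u)\}.
\]
We use the Hausdorff metric, which is the uniform metric for support
functions on $S^{d-1}$. Segments between convex sets are formed by Minkowski
combinations, so metric balls are convex. We call $A$ \emph{smooth} if $h_A$
is $C^\infty$ away from the origin; in that case $A[u]=\{\nabla h_A(u)\}$.
Real functions on the sphere are extended to be positively homogeneous of
degree one. The following facts are standard \cite{Schneider}.
\begin{itemize}
\item[(F1)] If $A_k\to A$, $u_k\to u$, $a_k\in A_k[u_k]$ and $a_k\to a$, then
$a\in A[u]$.
\item[(F2)] We have $(A+B)[u]=A[u]+B[u]$. The derivative of $h_A$ at $u$ in
the direction $w$ is $\max_{a\in A[u]}\langle a,w\rangle$.
\item[(F3)] Smooth sets are dense, and so are polytopes. If $g$ is smooth on
$S^{d-1}$, then $g+C\|\cdot\|$ is a support function for every $C$ exceeding
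a fixed multiple of the $C^2$-norm of $g$.
\end{itemize}

\begin{definition}[Transverse pairs]
A pair $(A,B)$ of convex sets is \emph{tangent at $u$} if
$A[u]\cap B[u]\neq\emptyset$. It is \emph{transverse} if it is tangent at no
$u\in S^{d-1}$. Two transverse pairs are \emph{equivalent} if they are joined
by a path of transverse pairs. Put
\[
 D(A,B)=\{u\in S^{d-1}:h_A(u)\leq h_B(u)\}.
\]
\end{definition}

By (F1), the transverse pairs form an open set. Since metric balls are
convex, each equivalence class is open too.

\begin{lemma}\label{Sandwich}
Let $(A,B)$ be transverse, and let $X$ be a compact subset of the interior of
$\conv(A\cup B)$. If $A\subseteq A'\subseteq\conv(A\cup X)$ and
$B\subseteq B'\subseteq\conv(B\cup X)$, then $(A',B')$ is transverse and
equivalent to $(A,B)$.
\end{lemma}

\begin{proof}
A point $\xi\in A'[u]\cap B'[u]$ maximizes $\langle\cdot,u\rangle$ over
$\conv(A'\cup B')=\conv(A\cup B)$. No point of $X$ does, so
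$\xi\in A[u]\cap B[u]$, which is impossible. The same argument applies along
the segment from $(A,B)$ to $(A',B')$.
\end{proof}

The \emph{pair of a signed configuration} $V$ is $(P_+,P_-)$, where
\[
 P_\pm=\conv\bigl(\{0\}\cup\{p_i:\eps_i=\pm1\}\bigr).
\]
On the sphere $\max\{h_{P_+},h_{P_-}\}=h_P>0$, and therefore
$D(V)=D(P_+,P_-)$.

\begin{lemma}\label{Regular}
The face $P[u]$ is balanced if and only if $(P_+,P_-)$ is tangent at $u$.
Hence $V$ is regular if and only if its pair is transverse.
\end{lemma}

\begin{proof}
Suppose that $\sum\lambda_i\eps_ip_i=0$ for convex coefficients supported on
$P[u]$. Taking the scalar product with $u$ shows that each sign has total
weight $1/2$. Thus
$2\sum_{i\notin R}\lambda_ip_i=2\sum_{i\in R}\lambda_ip_i$ belongs to
$P_+[u]\cap P_-[u]$. Conversely, let $\xi$ belong to this intersection. Then
$\langle\xi,u\rangle=h_P(u)>0$. So $\xi$ is a convex combination of
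unreversed points of $P[u]$, and also of reversed ones. Subtract the two
expressions.
\end{proof}

A \emph{domain} is a smooth compact submanifold of $S^{d-1}$ of codimension
zero, possibly with boundary and possibly empty. For a smooth pair put
$g=h_A-h_B$. On the sphere,
\begin{equation}\label{Gradient}
 \nabla h_A(u)-\nabla h_B(u)=\nabla g(u)=g(u)u+\nabla_{\!S}\,g(u),
\end{equation}
where $\nabla_{\!S}$ is the spherical gradient. Thus the pair is transverse
exactly when $0$ is a regular value of $g$ on $S^{d-1}$, and then $D(A,B)$ is
a domain.

\begin{theorem}[Classification of transverse pairs]\label{Classification}
\leavevmode
\begin{enumerate}
\item Every equivalence class contains a smooth pair and the pair of a
regular configuration. Every domain equals $D(A,B)$ for a smooth transverse
pair.
\item Two smooth transverse pairs are equivalent if and only if their domains
are smoothly ambient isotopic.
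\item Equivalent pairs have homeomorphic sets $D(A,B)$.
\end{enumerate}
\end{theorem}

\begin{proof}
(1) Classes are open, so they contain smooth pairs. By (F2), adding the same
Euclidean ball to $A$ and $B$ preserves transversality. Hence every class
contains a pair with $0\in\inter A\cap\inter B$. Approximate it by polytopes
and take their vertices as the unreversed and reversed points. Finally, write
a given domain as $\{g\leq0\}$ with $0$ a regular value of $g$, and take the
sets with support functions
\begin{equation}\label{Lift}
 g+C\|\cdot\|\qquad\text{and}\qquad C\|\cdot\|
\end{equation}
for a large $C$.

(2) Cover a path between the two pairs by finitely many open balls of
transverse pairs. Choosing smooth pairs in consecutive intersections gives a
polygonal path of smooth transverse pairs. Along each segment $0$ remains a
regular value of $h_A-h_B$, so the domains are ambient isotopic.

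Conversely, let $g_0,g_1$ be the two differences of support functions, and
let an isotopy $H_\theta$ carry $\{g_0\leq0\}$ to $\{g_1\leq0\}$. Follow the
path $g_0\circ H_\theta^{-1}$ and then the segment from $g_0\circ H_1^{-1}$
to $g_1$. The ends of this segment have the same sign everywhere and
positively proportional gradients on their zero set. So $0$ is a regular
value along the whole path. Formula \eqref{Lift}, with one large $C$, turns
it into a path of transverse pairs. Its ends are joined to the given pairs by
segments along which $h_A-h_B$ does not change.

(3) It suffices to compare a transverse pair $(A,B)$ with a nearby pair
$(A',B')$. Put $g=h_A-h_B$, $g'=h_{A'}-h_{B'}$ and $Z=\{g=0\}\subseteq S^{d-1}$.
For $u\in Z$, the faces $A[u]$ and $B[u]$ are disjoint and lie in one
hyperplane orthogonal to $u$. They are therefore strictly separated by a
vector tangent to the sphere at $u$. By (F1) and a partition of unity, there
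are a smooth tangent field $w$ and a neighborhood $O$ of $Z$ such that
\[
 \langle a-b,w(u)\rangle>1\qquad(u\in O,\ a\in A'[u],\ b\in B'[u])
\]
for all $(A',B')$ close to $(A,B)$. By (F2), both $g$ and $g'$ strictly
increase along the flow of $w$ inside $O$. Consequently, for small $\delta$,
the flow embeds $Z\times[-\delta,\delta]$ into $O$, and the image of
$Z\times(-\delta,\delta)$ is open. Outside this open set, $g'$ is nonzero and
has the sign of $g$, provided the pairs are close enough. On each flow
segment $g'$ then has exactly one zero, which depends continuously on the
segment. Reparametrize the segments, fixing their ends, so that the zero of
$g$ goes to the zero of $g'$. This gives a homeomorphism of the sphere that
carries $D(A,B)$ to $D(A',B')$.
\end{proof}

For regular $V$, let $[V]$ be the class of its pair, and define $\widehat D$
as the domain of any smooth pair in $[V]$. By Theorem~\ref{Classification},
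it is unique up to isotopy and homeomorphic to $D$. By Lemma~\ref{Sandwich},
an extension of $V$ is regular and has the same class.

A \emph{mixed simplex} is a signed configuration of $d+1$ points in which
both signs occur. Its full index set is not balanced, because the
coefficients of the only linear dependence among its points all have the
same sign.

\begin{lemma}\label{Trivial}
Let $\Delta$ be a mixed simplex and let $V$ be regular. Then $[V]=[\Delta]$
if and only if $\widehat D(V)$ is diffeomorphic to $\Ball^{d-1}$.
\end{lemma}

\begin{proof}
The two faces of $\Delta$ spanned by the points of each sign are disjoint, so
they form a transverse pair. It lies in $[\Delta]$ by Lemma~\ref{Sandwich}.
Shrink each face to one of its points. The resulting pair is smooth, and its
domain is a hemisphere. By the disk theorem \cite[Chapter~8]{Hirsch}, a
domain is ambient isotopic to a hemisphere exactly when it is diffeomorphic
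to a ball. Apply Theorem~\ref{Classification}.
\end{proof}

\section{Proof of Theorem~\ref{Perturbed}}\label{sec:Perturbed}

Let $V$ be regular. Strict separation and a partition of unity give a
continuous map $w:S^{d-1}\to\R^d\setminus\{0\}$ with
\begin{equation}\label{Separator}
 \eps_i\langle p_i,w(u)\rangle>0\qquad\text{whenever }p_i\in P[u].
\end{equation}
The degree of a map to $\R^d\setminus\{0\}$ means the degree of its radial
projection.

\begin{lemma}\label{Degree}
We have $\deg w=1-\chi(D)$.
\end{lemma}

\begin{proof}
There is $\eta>0$ with the following property. If $(A,B)$ is a smooth pair
within distance $\eta$ of $(P_+,P_-)$ and $g=h_A-h_B$, then on the sphere
\begin{equation}\label{Eta}
 g>-\eta\ \Longrightarrow\ \langle\nabla h_A,w\rangle>0,\qquad
 g<\eta\ \Longrightarrow\ \langle\nabla h_B,w\rangle<0.
\end{equation}
Indeed, if the first implication failed for arbitrarily small $\eta$, then
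(F1) would give $u$ and $a\in P_+[u]$ with $h_{P_+}(u)=h_P(u)$ and
$\langle a,w(u)\rangle\leq0$. This contradicts \eqref{Separator}. The second
implication is symmetric.

Choose such a pair in $[V]$ with $\max\{h_A,h_B\}>0$ on the sphere. Writing
$x_+=\max\{x,0\}$, put
\[
 F_s=(1+sg)_+\nabla h_A-(1-sg)_+\nabla h_B\qquad(0\leq s\leq1/\eta).
\]
Where $g(u)\neq0$, the number
$\langle F_s(u),u\rangle=(1+sg)_+h_A-(1-sg)_+h_B$ has the sign of $g(u)$.
Where $g(u)=0$, we have $F_s(u)=\nabla g(u)\neq0$. Thus $F_s$ never vanishes.
By \eqref{Eta}, $\langle F_{1/\eta},w\rangle>0$, so
$\deg w=\deg F_0=\deg\nabla g$.

Morse's formula \cite{Morse} states that the degree of a nowhere zero field
along $S^{d-1}$ equals $1$ minus the total index of its tangential part over
the region where the field points inward. By \eqref{Gradient}, this region is
$\{g<0\}$ and the tangential part is $\nabla_{\!S}\,g$. The latter points out
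of $\{g\leq0\}$ along the boundary. Its total index is therefore
$\chi(\widehat D)=\chi(D)$ by the Poincar\'e--Hopf theorem.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Perturbed}]
Suppose that $f_i(y)=o(\|y\|)$ and that there is no complementary point.
Separation and a partition of unity give a continuous
$\widetilde w:\R^d\to\R^d\setminus\{0\}$ with
$\eps_i\langle p_i,\widetilde w(y)\rangle>0$ for $i\in I(y)$. If
$i\in I(\rho_ku_k)$, where $\rho_k\to\infty$ and $u_k\to u$ on the sphere,
then $p_i\in P[u]$. By compactness, for large $\rho$ we have
$\eps_i\langle p_i,w(u)\rangle>0$ for all $u\in S^{d-1}$ and
$i\in I(\rho u)$. Hence the segment from $w(u)$ to $\widetilde w(\rho u)$
avoids the origin. It follows that $\deg w=0$, that is, $\chi(D)=1$.

Now let $\chi(D)=1$. The map $w$ takes values in
\[
 \Omega=\{z\in\R^d:\eps_i\langle p_i,z\rangle>0\text{ for some }i\}.
\]
We extend it to a map $\Ball^d\to\Omega$. If $\Omega=\R^d\setminus\{0\}$,
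this is possible by Hopf's theorem, since $\deg w=0$. Otherwise take a
nonzero $z_0\notin\Omega$. The $p_i$ span $\R^d$, so $-z_0\in\Omega$.
Moreover, $\Omega$ is star-shaped about $-z_0$, and the extension again
exists. Set $w(y)=w(y/\|y\|)$ for $\|y\|\geq1$, and put
$\psi_i=\eps_i\langle p_i,w\rangle$.

By compactness there is $\kappa>0$ such that $\max_i\psi_i\geq\kappa$
everywhere, and $\psi_i(u)\geq\kappa$ whenever $u\in S^{d-1}$ and
$p_i\in P[u]$. Choose $M>2\max_i\|p_i\|$ and a continuous compactly supported
$\zeta\geq0$ that equals $1$ on $\Ball^d$. Define
\[
 f_i=-M\zeta\,(1-\psi_i/\kappa)_+.
\]
For $\|y\|\geq1$ we get $I(y)=\{i:p_i\in P[y]\}$. For $\|y\|\leq1$ some
$f_j(y)$ vanishes, while $\psi_i(y)\leq0$ implies $f_i(y)\leq-M$, so such an
index $i$ is inactive. In both cases $\psi_i(y)>0$ for all $i\in I(y)$.
Hence no active set is balanced.
\end{proof}

\section{Proofs of Theorems~\ref{Linear} and~\ref{Count}}\label{sec:Linear}

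For a signed configuration $W=(q_i,\eps_i)_{i\in[N]}$ and
$\beta\in\R^N_{>0}$, put $W/\beta=(q_i/\beta_i,\eps_i)_{i\in[N]}$. This
rescaling does not change the balanced index sets. By polarity, the
inequalities that are tight at a boundary point $z$ of the polytope
\begin{equation}\label{Slice}
 \{z\in\R^d:\langle q_i,z\rangle\leq\beta_i\ (i\in[N])\}
\end{equation}
correspond to the points of $W/\beta$ on the face of its convex hull with
outer normal $z$. Thus $W/\beta$ is regular exactly when no point of
\eqref{Slice} has a balanced set of tight inequalities.

\medskip
\noindent\textbf{Part 1: Existence of a complementary point.}\par\nobreak
\smallskip
We say that a linear program is in \emph{general position} if:
\begin{itemize}
\item any $d$ of its vectors are linearly independent, and any $d+1$ are
affinely independent;
\item at most $d+1$ constraints are active at any point;
\item the vertices of its feasible polyhedron have distinct heights $t$.
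\end{itemize}
Such programs are dense in the space of all data $(p_i,b_i)$.

\begin{lemma}\label{Generic}
Let a nondegenerate linear program of regular type $V$ have $n\geq0$
complementary points. Then some linear program in general position has at
most $n$ complementary points and has a regular configuration of class $[V]$.
\end{lemma}

\begin{proof}
Keep the signs and perturb the data. Small perturbations preserve regularity
and the class. Consider programs tending to the given one, with complementary
points $y_k$ that all have the same active set $J$. Then $J$ is balanced in
the limit configuration. If $\|y_k\|\to\infty$ and $y_k/\|y_k\|\to u$ along a
subsequence, the points indexed by $J$ lie in $P[u]$, contrary to regularity.
So the $y_k$ accumulate at a complementary point $y$ with $J\subseteq I(y)$.
Nondegeneracy forces $J=I(y)$.

Thus, in every sufficiently close program, the active set of a complementary
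point is one of $n$ fixed sets. By affine independence, each of them is
active at no more than one point.
\end{proof}

Suppose that a linear program of type $V$ has no complementary point. By
Lemma~\ref{Generic} we may replace it by one in general position, with
configuration $W=(q_i,\eps_i)$ and $[W]=[V]$. Let $y_0$ minimize $\Phi$, and
put $t_0=\Phi(y_0)$. The origin lies in the convex hull of the active
vectors. By general position, these are the $d+1$ vertices of a simplex with
the origin in its interior. Since $y_0$ is not complementary, they form a
mixed simplex $\Delta$.

For $t>t_0$, the set $\{\Phi\leq t\}$ is the translate by $y_0$ of
\eqref{Slice}, with $\beta_i=t-\phi_i(y_0)$. There is no complementary point
at height $t$, so the configuration with points
\[
 \frac{t-t_0}{t-\phi_i(y_0)}\,q_i
\]
is regular. As $t\to\infty$, these points tend to $q_i$. As $t\to t_0$, they
tend to $q_i$ for $i\in I(y_0)$ and to $0$ otherwise. We have obtained a path
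of transverse pairs from the pair of $\Delta$ to the pair of $W$. By
Lemma~\ref{Trivial}, $\widehat D(V)$ is diffeomorphic to a ball. This proves
the ``if'' part of Theorem~\ref{Linear}.

\medskip
\noindent\textbf{Part 2: The lower bound.}\par\nobreak
\smallskip
For a finite complex $\mathcal C$ of finitely generated free abelian groups,
define $\mu(\mathcal C)$ from its homology as in the introduction. By the
Smith normal form, this is the least total rank of such a complex homotopy
equivalent to $\mathcal C$. In a short exact sequence of these complexes,
each term is homotopy equivalent to the cone of a map between shifts of the
other two. Hence the value of $\mu$ on any term is at most the sum of its
values on the other two.

By Lemma~\ref{Generic} and Theorem~\ref{Classification}(3), it suffices to
prove Theorem~\ref{Count}(1) for a program in general position. Denote its
data by $(p_i,\eps_i,b_i)$ and its feasible polyhedron by
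$X\subseteq\R^{d+1}$. Let $T$ be the simplicial complex of all subsets of
active sets, including $\emptyset$. For $\sigma\in T$, let $X_\sigma$ be the
face of $X$ on which the constraints in $\sigma$ are tight.

The sets $\sigma$ with $X_\sigma$ unbounded form the boundary complex $K$ of
the simplicial polytope $P$. Indeed, if $\sigma\neq\emptyset$ and $X_\sigma$
contains a ray over a direction $u$, then $p_i\in P[u]$ for all $i\in\sigma$.
Conversely, the $d$ functions $\phi_i$ belonging to a facet $P[u]$ agree
along a line of direction $u$, and they are maximal far along this line. Let
$T_R$ and $K_R$ be the subcomplexes induced on the reversed indices. Then
$K_R\simeq D$ by the nerve theorem.

Let $v$ be a vertex of $X$ with height $t_v$ and active set $J$. There are
unique numbers $\alpha_i$, $i\in J$, with $\sum\alpha_ip_i=0$ and
$\sum\alpha_i=1$, and none of them is zero. Let $J^+$ and $J^-$ index the
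positive and the negative ones. In general position only vertices can be
complementary, and $v$ is complementary exactly when
\begin{equation}\label{Signs}
 J\cap R=J^-\qquad\text{or}\qquad J\cap R=J^+.
\end{equation}
The slacks $t-\phi_i(y)$, $i\in J$, are affine coordinates at $v$, and
\[
 t-t_v=\sum_{i\in J}\alpha_i\bigl(t-\phi_i(y)\bigr).
\]
So $v$ is the lowest point of $X_\sigma$ exactly when
$J^-\subseteq\sigma\subseteq J$, and the highest point exactly when
$J^+\subseteq\sigma\subseteq J$.

The height is proper and bounded below on $X$. Every face therefore has a
unique lowest vertex, and exactly the bounded faces have a highest one. Hence
the intervals $[J^-,J]$ partition $T$, and adding them in order of increasing
height gives a filtration by subcomplexes. Likewise, the intervals $[J^+,J]$
partition $T\setminus K$, and adding them to $K$ in order of decreasing
height gives a filtration by subcomplexes.

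Restrict both filtrations to $R$. They filter the augmented chain complex of
$T_R$ and the chain complex of $(T_R,K_R)$. The successive quotients have the
bases $[J^-,J\cap R]$ and $[J^+,J\cap R]$, respectively. If such an interval
has more than one element, its quotient is a shifted augmented chain complex
of a nonempty simplex, so it is acyclic. The one-element intervals correspond
exactly to \eqref{Signs}, and each contributes $1$. Therefore
\[
 \mu(D)=\mu(K_R)\leq\mu(T_R)+\mu(T_R,K_R)
 \leq\#\{\text{complementary points}\}.
\]

\medskip
\noindent\textbf{Part 3: A polyhedral model of a handle.}\par\nobreak
\smallskip

\begin{definition}[Walls]
A signed configuration $U=(p_i,\eps_i)$ is a \emph{wall} if its convex hull
has exactly one balanced proper face, this face is a facet containing exactly
$d+1$ points of $U$, and these points satisfy $\sum\lambda_i\eps_ip_i=0$ with
all $\lambda_i>0$. Let $U(s)$ be obtained from $U$ by multiplying every
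unreversed point by $1+s$.
\end{definition}

The $d+1$ points span $\R^d$, so their linear dependence is unique up to a
factor. Let $\lambda_+$ and $\lambda_-$ be the sums of the $\lambda_i$ over
each sign. The points lie on a facet, so $\lambda_+=\lambda_->0$.

For small $s$, the indices on a proper face of $U(s)$ are among the indices
on a proper face of $U$. A balanced proper face of $U(s)$ must therefore
contain all $d+1$ distinguished points. Taking the scalar product of their
dependence with its normal would give
\begin{equation}\label{WallEquation}
 \frac{\lambda_+}{1+s}-\lambda_-=0,
\end{equation}
that is, $s=0$. Thus $U(s)$ is regular for small $s\neq0$. We call the two
classes $[U(s)]$, for small $s<0$ and small $s>0$, \emph{adjacent}.

\begin{lemma}\label{Handle}
Let $g$ be a smooth function on $S^{d-1}$ whose zero level contains exactly
one critical point $u_0$, and let $u_0$ be nondegenerate. For small
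$\delta>0$, the classes corresponding to the domains $\{g\leq-\delta\}$ and
$\{g\leq\delta\}$ are adjacent.
\end{lemma}

\begin{proof}
Let $(A_0,B_0)$ be given by \eqref{Lift}, with $C$ so large that both sets
contain the origin in their interiors. Then $A_0[u_0]=B_0[u_0]=\{c\}$, where
$c=Cu_0$. The pair $((1+s)A_0,B_0)$ has the difference of support functions
\[
 g_s=(1+s)g+sC\|\cdot\|,
\]
so its domain is $\{g\leq-sC/(1+s)\}$. Note that $\nabla g_s(u_0)=sCu_0$.

The function $v\mapsto g(u_0+v)$ on $u_0^\perp$ has a nondegenerate critical
point at $0$. Split $u_0^\perp=E_+\oplus E_-$ orthogonally into the positive
and negative spectral subspaces of its Hessian. Choose a product of balls
$Y\subseteq E_+\times E_-$ about the origin and a small $s_0>0$ such that,
for $|s|\leq s_0$, the function $g_s(u_0+x+z)$ is strictly convex in $x$ and
strictly concave in $z$ on $Y$.

Choose full-dimensional simplices $\Sigma_\pm\subseteq E_\pm$ with the origin
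in their relative interiors; in a zero subspace take a point. We claim that,
if $s_0$ and the simplices are small enough, the pair
\begin{equation}\label{Family}
 \bigl((1+s)(A_0+\theta\Sigma_+),\ B_0+\theta\Sigma_-\bigr)
 \qquad(|s|\leq s_0,\ 0\leq\theta\leq1)
\end{equation}
is tangent at $u\in S^{d-1}$ only when $s=0$ and $u=u_0$. By (F2), tangency
means
\begin{equation}\label{Tangency}
 0\in\nabla g_s(u)+\theta(1+s)\Sigma_+[u]-\theta\Sigma_-[u].
\end{equation}
On the sphere $\nabla g$ vanishes only at $u_0$. By smallness, $u$ is then a
positive multiple of $u_0+x+z$ with $(x,z)\in\inter Y$. The components of
\eqref{Tangency} in $E_+$ and $E_-$ say that $(x,z)$ is a saddle point of
\[
 g_s(u_0+x+z)+\theta(1+s)h_{\Sigma_+}(x)-\theta h_{\Sigma_-}(z)
\]
on $Y$. The origin is also a saddle point, and a strictly convex--concave
function has at most one. So $u=u_0$, and the component of \eqref{Tangency}
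along $u_0$ gives $s=0$. This proves the claim.

Put $A_1=A_0+\Sigma_+$ and $B_1=B_0+\Sigma_-$. Approximate these sets by
polytopes $A$ and $B$ with
\[
 c+\Sigma_+\subseteq A\subseteq A_1,\qquad
 c+\Sigma_-\subseteq B\subseteq B_1.
\]
Then $A[u_0]=c+\Sigma_+$ and $B[u_0]=c+\Sigma_-$. We show that, for a close
enough approximation, the pairs $((1+s)A,B)$ with $|s|\leq s_0$ are again
tangent only for $(s,u)=(0,u_0)$.

Suppose otherwise. Take approximations $A^k\to A_1$ and $B^k\to B_1$, with
tangencies at $(s_k,u_k)\neq(0,u_0)$. So there are $a_k\in A^k[u_k]$ and
$b_k\in B^k[u_k]$ with $(1+s_k)a_k=b_k$. By (F1) and the claim, $s_k\to0$,
$u_k\to u_0$, and both $a_k$ and $b_k$ tend to $c$, the only common point of
$c+\Sigma_+$ and $c+\Sigma_-$. Rescale $u_k$ to the form $u_0+x_k+z_k$.
Choose $\kappa>0$ with $h_{\Sigma_\pm}\geq\kappa\|\cdot\|$ on $E_\pm$. Since
$c+\Sigma_+\subseteq A^k$ and $\langle a_k-c,u_0\rangle\leq0$,
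\[
 \kappa\|x_k\|\leq h_{\Sigma_+}(x_k)\leq\langle a_k-c,u_k\rangle
 \leq\|a_k-c\|\,\|x_k+z_k\|.
\]
In the same way, $\kappa\|z_k\|\leq\|b_k-c\|\,\|x_k+z_k\|$. Adding the two
inequalities gives $x_k=z_k=0$ for large $k$. Then $u_k=u_0$ and
$(1+s_k)C=C$, a contradiction.

Let $U$ consist of the vertices of $A$, unreversed, and the vertices of $B$,
reversed. For a close approximation, both polytopes contain the origin in
their interiors, so the pair of $U(s)$ is $((1+s)A,B)$. By
Lemma~\ref{Regular}, the only balanced proper face of $U$ has outer normal
$u_0$. It is a facet, and it contains exactly the $d+1$ vertices of the two
simplices $c+\Sigma_\pm$. The point $c$ lies in the relative interior of
both, so $U$ is a wall.

Classes are open, so for a close approximation $[U(\pm s_0)]$ contains
$((1\pm s_0)A_1,B_1)$. By \eqref{Family} it also contains
$((1\pm s_0)A_0,B_0)$. Finally, $[U(s)]$ is constant on $(0,s_0]$ and on
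$[-s_0,0)$. These are the two required classes.
\end{proof}

\medskip
\noindent\textbf{Part 4: Construction of the linear program.}\par\nobreak
\smallskip
We first show that an equivalence of configurations can be realized by
sliding points along finitely many fixed rays. Extensions are considered up
to reindexing.

\begin{lemma}\label{Rays}
Let $V'$ and $V''$ be regular, with $[V']=[V'']$. There is a finite set
$E\subseteq S^{d-1}$ with the following property. Suppose that $W$ has points
of both signs in every direction from $E$, and that $W/\beta'$ and
$W/\beta''$ are extensions of $V'$ and $V''$. Then $\beta'$ and $\beta''$ are
joined by a polygonal path along which $W/\beta$ is regular.
\end{lemma}

\begin{proof}
Take a small closed ball $X$ about the origin, interior to the convex hulls
of both configurations. Let $(A_0,B_0)$ be obtained from the pair of $V'$ by
taking the convex hull of each set with $X$. Obtain $(A_1,B_1)$ from $V''$ in
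the same way. By Lemma~\ref{Sandwich}, these pairs are joined by a path
$(A_\theta,B_\theta)$ of transverse pairs. Add to both sets a Euclidean ball
whose radius depends continuously on $\theta$ and vanishes at the ends. In
this way we can arrange that $0\in\inter A_\theta\cap\inter B_\theta$ for all
$\theta$.

Define $\beta(\theta)$ by requiring the unreversed points of
$W/\beta(\theta)$ to lie on $\partial A_\theta$ and the reversed ones on
$\partial B_\theta$. If $E$ is a sufficiently fine net, the pair of
$W/\beta(\theta)$ is close to $(A_\theta,B_\theta)$, uniformly in $\theta$.
It is then transverse. The required fineness depends only on the chosen path.

To join $\beta'$ to $\beta(0)$, first shrink the appended points of
$W/\beta'$ into $X$. Then push every point outward along its ray to
$\partial A_0$ or $\partial B_0$, according to its sign. Lemma~\ref{Sandwich}
applies throughout. Treat $\beta''$ similarly. The set of $\beta$ for which
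$W/\beta$ is regular is open, so the resulting path can be made polygonal.
\end{proof}

\begin{lemma}\label{Realization}
Let $\Delta$ be a mixed simplex, and let
$[\Delta]=\mathfrak c_0,\mathfrak c_1,\ldots,\mathfrak c_n=[V]$ be classes
such that consecutive ones are adjacent, where $n\geq0$. Then some
nondegenerate linear program of type $V$ has exactly $n$ complementary
points.
\end{lemma}

\begin{proof}
\textit{Step 1: A path of right-hand sides.}
Let $U_1,\ldots,U_n$ be walls giving the adjacencies. Choose $s_0>0$ such
that all $U_j(s)$ with $0<|s|\leq s_0$ are regular. Each class
$\mathfrak c_j$ comes with two representatives among $\Delta$, the
$U_j(\pm s_0)$, and $V$. Let $E$ be the union of the sets given by
Lemma~\ref{Rays} for these $n+1$ pairs of representatives.

Form an extension $W=(q_i,\eps_i)_{i\in[N]}$ of $V$ by appending short
vectors of both signs in all directions from $E$, together with a small
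homothetic copy of each of $\Delta,U_1,\ldots,U_n$. By restoring one copy to
its size and shrinking all other points, we obtain an extension of $\Delta$,
or of $U_j(s)$, of the form $W/\beta$. For $U_j(s)$ we vary $s$ by dividing
all unreversed coordinates of $\beta$ by $1+s$, so $\beta$ runs along a
segment.

Lemma~\ref{Rays} connects these pieces into a polygonal path with vertices
\[
 \beta^0,\beta^1,\ldots,\beta^k=(1,\ldots,1).
\]
Here $W/\beta^0$ is an extension of $\Delta$. The configuration $W/\beta$ is
regular along the path, except at the point $s=0$ in the interior of each of
the $n$ wall segments.

\smallskip
\textit{Step 2: A concave parametrization.}
Put $\gamma^l=M^l\beta^l$, where $M$ is so large that
$\gamma^0<\gamma^1<\cdots<\gamma^k$ in every coordinate. Let $J_0$ index the
copy of $\Delta$. Put $\gamma_i^{-1}=0$ for $i\in J_0$, and
$\gamma_i^{-1}=\beta_i^0/2$ otherwise. Choose times
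$0=t_{-1}<t_0<\cdots<t_k$ such that the slopes
\[
 \kappa_{il}=\frac{\gamma_i^l-\gamma_i^{l-1}}{t_l-t_{l-1}}
 \quad(0\leq l\leq k),\qquad \kappa_{i,k+1}=1
\]
strictly decrease in $l$ for every $i$. To do this, choose the durations
$t_l-t_{l-1}$ in the order $l=k,k-1,\ldots,0$, each small enough.

Let $\gamma:\R\to\R^N$ be the piecewise affine map with $\gamma(t_l)=\gamma^l$
and these slopes. Its first piece is continued to $t<0$, and its last piece
is defined on $[t_k,\infty)$. Every $\gamma_i$ is strictly increasing and
concave, so it is the minimum of its affine pieces
$\kappa_{il}t+c_{il}$. Consider the linear program with constraints
\[
 t\geq\Bigl\langle\frac{q_i}{\kappa_{il}},y\Bigr\rangle
      -\frac{c_{il}}{\kappa_{il}}
 \qquad(i\in[N],\ 0\leq l\leq k+1),
\]
where the constraint $(i,l)$ has sign $\eps_i$. The vectors with $l=k+1$ form
$W$. All others lie in $\inter P$, because $\kappa_{il}>1$. So this program
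has type $V$.

\smallskip
\textit{Step 3: The complementary points.}
A point $(y,t)$ is feasible exactly when
$\langle q_i,y\rangle\leq\gamma_i(t)$ for all $i$. The constraint $(i,l)$ is
tight there exactly when $\langle q_i,y\rangle=\gamma_i(t)$ and $t$ belongs
to the $l$th piece. The vectors indexed by $J_0$ positively span $\R^d$.
Hence there is no feasible point with $t<0$, and the only one with $t=0$ is
$y=0$. Its active vectors form a mixed simplex, so it is not complementary.

For $t>0$, a complementary point of height $t$ exists exactly when
$W/\gamma(t)$ is not regular. Let $t=\theta t_0$ with $0<\theta\leq1$. After
multiplication by $\theta$, the configuration $W/\gamma(t)$ is obtained from
$W/\beta^0$ by multiplying the points outside $J_0$ by
$2\theta/(1+\theta)\leq1$. It is thus an extension of $\Delta$, and it is
regular. For $t_0\leq t\leq t_k$, the vector $\gamma(t)$ traverses the path
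of Step~1 up to positive factors. For $t\geq t_k$, it is a multiple of
$(1,\ldots,1)$.

So exactly $n$ heights carry complementary points, and each is interior to a
piece. At each of them there is exactly one complementary point, namely the
vertex of \eqref{Slice} polar to the balanced facet of the wall.

It remains to check nondegeneracy. The active vectors at this point are
$q_i/\kappa_{il}$, $i\in J$, where $l$ is fixed and $|J|=d+1$. The $q_i$,
$i\in J$, span $\R^d$ and satisfy $\sum_J\nu_i\eps_iq_i=0$ with all
$\nu_i>0$. So the origin is interior to the convex hull of the signed active
vectors. The active vectors are affinely independent provided that
$\sum_J\nu_i\eps_i\kappa_{il}\neq0$. This sum is the slope of the function
$\sum_J\nu_i\eps_i\gamma_i(t)$ on the $l$th piece. At each point of the piece,
that function is a positive multiple of the left-hand side of
\eqref{WallEquation}. It therefore vanishes at exactly one point, and its
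slope is nonzero.
\end{proof}

\begin{proof}[End of the proofs of Theorems~\ref{Linear} and~\ref{Count}]
A decomposition of $\widehat D$ into $n\geq1$ handles gives a smooth function
$g$ on $S^{d-1}$ with $\widehat D=\{g\leq0\}$ and with $0$ as a regular
value, such that $g$ has exactly $n$ critical points in $\widehat D$. We may
take them to be nondegenerate, with distinct values. The sublevel set just
above the minimum is a ball, so its class is $[\Delta]$ by
Lemma~\ref{Trivial}. By Lemma~\ref{Handle}, each of the other $n-1$ critical
values leads to an adjacent class, and the last class is $[V]$.
Lemma~\ref{Realization} now proves Theorem~\ref{Count}(2). The case $n=1$ is
the ``only if'' part of Theorem~\ref{Linear}.

By Smale's theorem on minimal handle decompositions \cite{Smale,Sharko}, a
compact simply connected smooth manifold of dimension at least six with
simply connected boundary has a decomposition with
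$\operatorname{rank}H_k+\tau_k+\tau_{k-1}$ handles of index $k$. For
$\widehat D$ the total is $\mu(D)+1$, which proves Theorem~\ref{Count}(3).
\end{proof}

\section{Proofs of Theorems~\ref{Groups} and~\ref{Recognition}}
\label{sec:Groups}

We use three consequences of the $h$-cobordism theorem
\cite[\S9]{Milnor}. A compact contractible smooth manifold of dimension at
least six with simply connected boundary is diffeomorphic to a ball. The same
holds in dimension five if the boundary is diffeomorphic to $S^4$. Every
smooth homotopy $5$-sphere is diffeomorphic to $S^5$.

\begin{lemma}\label{Complexes}
For every finite simplicial complex $X$ there is a simplicial signed
configuration $V$ such that $D\simeq X$, and such that $\widehat D$ is
diffeomorphic to a ball if and only if $X$ is contractible. It can be
computed from $X$, with rational coordinates. If a finite group $G$ acts
simplicially on $X\neq\emptyset$ without fixed points, there is also a
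$G$-symmetric simplicial configuration with these two topological properties.
\end{lemma}

\begin{proof}
We first place $X$ as a subcomplex in the boundary of a simplicial polytope
$Q\subseteq\R^d$, with $0\in\inter Q$ and $d\geq\max\{7,\dim X+4\}$. Without
a group, a large rational simplex will do.

With a group, take the orbits of vertices of $X$ and enough additional free
orbits. For each orbit $O$, take the regular simplex with vertex set $O$ in
the space $\{x\in\R^O:\sum_o x_o=0\}$. Let $Q$ be the convex hull of these
simplices in the direct sum of the spaces. This representation has no nonzero
fixed vector. The proper faces of $Q$ are spanned by the vertex sets that
contain no whole orbit. Every face of $X$ is such a set, since otherwise the
barycenter of an orbit would be a fixed point of $X$.

Now push the barycenters of the proper faces of $Q$ slightly outward along
their rays. Do this in order of decreasing dimension, with one factor
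sufficiently close to $1$ for each positive dimension. This performs stellar
subdivisions \cite{EwaldShephard}. The result is a simplicial polytope $P$
whose boundary complex is the barycentric subdivision of $\partial Q$. The
construction respects the group action, and suitable rational factors can be
found by trial. Reverse the vertices that correspond to faces of $X$.

Then $K_R$ is the barycentric subdivision of $X$. The region $D$ is the union
of the cells dual to the vertices of the induced subcomplex $K_R$. Hence it
is homeomorphic to a regular neighborhood of $K_R$ in $\partial P$
\cite[Chapter~3]{RourkeSanderson}. In particular $D\simeq X$. The complement
of $K_R$ in this neighborhood deformation retracts to its boundary, and $K_R$
has codimension at least three. If $X$ is contractible, general position
therefore shows that $\partial D$ is simply connected, and $\widehat D$ is
diffeomorphic to a ball. The converse is clear.
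\end{proof}

\begin{proof}[Proof of Theorem~\ref{Groups}]
(1) Let $G$ be a $p$-group and let $V$ be $G$-symmetric. The region $D$ is an
invariant subcomplex of the decomposition of $S^{d-1}$ by the normal fan of
$P$. No cell is invariant, since the barycenter of the corresponding face of
$P$ would be a nonzero fixed vector. So every orbit of cells has size
divisible by $p$. Then $p$ divides $\chi(D)$, and Theorem~\ref{Perturbed}
applies.

If $|G|$ is not a prime power, choose a Sylow subgroup $G_p$ for each prime
$p$ dividing $|G|$. These subgroups are proper, and their indices have
greatest common divisor $1$. Write $1=\sum_p n_p[G:G_p]$, and choose finite
graphs $X_p$ with $\chi(X_p)=n_p$. The complex
$X=\bigsqcup_p(G/G_p)\times X_p$ has no fixed point, and $\chi(X)=1$. Apply
Lemma~\ref{Complexes} and Theorem~\ref{Perturbed}.

(2) Oliver \cite{Oliver} proved that the following are equivalent: $G$ is an
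Oliver group; $G$ acts smoothly on a closed ball without fixed points; $G$
acts simplicially on a finite contractible complex without fixed points.

Let $V$ be regular and $G$-symmetric. Approximate $P_+$ and $P_-$ by smooth
sets and average their support functions over $G$. This gives an invariant
representative of $\widehat D$, on which $G$ acts smoothly without fixed
points. If $G$ is not an Oliver group, then $\widehat D$ is not a ball, and
Theorem~\ref{Linear} applies. If $G$ is an Oliver group, apply
Lemma~\ref{Complexes} to a contractible complex without fixed points.
Theorem~\ref{Linear} then gives a linear program with no complementary point.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Recognition}]
(1) By a theorem of Novikov, contractibility of finite simplicial complexes
is undecidable; see the appendix of \cite{Tancer}. Lemma~\ref{Complexes} and
Theorem~\ref{Linear} reduce that problem to ours.

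(2) By Theorem~\ref{Classification}, every domain occurs as $\widehat D(V)$
up to isotopy. In view of Theorem~\ref{Linear}, the statement $(T_d)$
therefore says that every domain in $S^{d-1}$ homeomorphic to a ball is
diffeomorphic to a ball. For $d-1\leq3$ this follows from the uniqueness of
smooth structures, and for $d-1\geq6$ from the $h$-cobordism theorem.

By Brown's theorem \cite{Brown} and the uniqueness of the smooth structure on
$S^3$, a domain in $S^4$ is homeomorphic to a ball exactly when its boundary
is a smoothly embedded $S^3$. Thus $(T_5)$ is the smooth Schoenflies
conjecture.

Assume the smooth four-dimensional Poincar\'e conjecture. A domain in $S^5$
homeomorphic to a ball then has boundary diffeomorphic to $S^4$, so it is
diffeomorphic to a ball. Conversely, assume $(T_6)$, and let $\Sigma$ be a
smooth homotopy $4$-sphere. Since $\Theta_4=0$, it bounds a compact
contractible smooth manifold $Y$ \cite{KervaireMilnor}. The double of $Y$ is
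a homotopy $5$-sphere, so $Y$ is diffeomorphic to a domain in $S^5$. By
Freedman's theorem \cite{Freedman}, $\Sigma$ is homeomorphic to $S^4$, and by
Brown's theorem $Y$ is homeomorphic to a ball. Now $(T_6)$ makes $Y$
diffeomorphic to a ball, so $\Sigma$ is diffeomorphic to $S^4$.
\end{proof}

\section{KKMS covers with reversed coalitions}\label{sec:KKMS}

The degree formula also applies to the covers used in \cite{BludovMusin} for
games with threats. Let $n\geq3$. A \emph{KKMS cover} of the standard simplex
$\Delta^{n-1}$ is a closed cover $(C_S)$, indexed by the nonempty coalitions
$S\subseteq[n]$, such that $x\in C_S$ implies $x_j>0$ for all $j\in S$. It is
\emph{nested on the boundary} if $\{S:x\in C_S\}$ is a chain under inclusion
for every boundary point $x$. A family of coalitions is \emph{balanced} if
$\mathbf 1_{[n]}$ is a nonnegative combination of their characteristic
vectors.

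Let $\mathcal R$ be a family of nonempty proper coalitions. Put
$T(S)=[n]\setminus S$ for $S\in\mathcal R$, and $T(S)=S$ otherwise. Let $c_k$
be the number of $k$-element chains in $\mathcal R$, with $c_0=1$.

\begin{theorem}\label{KKMS}
Suppose that $\sum_{k\geq0}(-1)^kc_k\neq0$. For every KKMS cover nested on
the boundary, there is a family $\mathcal B$ of coalitions such that
$\bigcap_{S\in\mathcal B}C_S\neq\emptyset$ and $\{T(S):S\in\mathcal B\}$ is
balanced.
\end{theorem}

If $\mathcal R$ is closed under complements, then $c_k$ is even for $k\geq1$
and the sum is odd. This case is \cite[Theorem~2.6]{BludovMusin}. We follow
its proof, with Lemma~\ref{Degree} in place of the Borsuk--Ulam theorem.

\begin{proof}
If $C_{[n]}\neq\emptyset$, take $\mathcal B=\{[n]\}$. Assume otherwise. In the
hyperplane $\sum_jx_j=0$, of dimension $d=n-1$, the vectors
\[
 p_S=\frac{\mathbf 1_S-\frac{|S|}{n}\mathbf 1_{[n]}}{|S|(n-|S|)}
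 \qquad(\emptyset\neq S\subsetneq[n])
\]
are the vertices of a simplicial polytope $P$, polar to a permutohedron. Its
proper faces correspond to chains, and $p_{[n]\setminus S}=-p_S$. Reverse the
vertices in $\mathcal R$. Then $\eps_Sp_S=p_{T(S)}$ and
$1-\chi(D)=\sum_k(-1)^kc_k$.

Let $L:\partial P\to\R^d\setminus\{0\}$ be affine on each face, with
$L(p_S)=\eps_Sp_S$. Take a partition of unity $(\psi_S)$ subordinate to a
small open enlargement of the cover of $S^{d-1}$ by the sets
$\{u:p_S\in P[u]\}$. The map $\rho_0=\sum\psi_Sp_S$ takes values in
$\partial P$. It satisfies $\langle\rho_0(u),u\rangle>0$ and
$\langle L(\rho_0(u)),w(u)\rangle>0$, with $w$ as in \eqref{Separator}. Hence
$\deg L=\deg w=1-\chi(D)\neq0$.

Now enlarge $(C_S)$ to an open cover, preserving its nerve, its nerve on the
boundary, and the KKMS condition. Let $(\psi'_S)$ be a subordinate partition
of unity. By nestedness, $\rho=\sum\psi'_Sp_S$ maps $\partial\Delta^{n-1}$ to
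$\partial P$. If $x_j=0$, the $j$th coordinates of $\rho(x)$ and of
$x-\mathbf 1_{[n]}/n$ are both negative. So $\rho$ has degree one on the
boundary. The map $\sum\psi'_Sp_{T(S)}$ equals $L\circ\rho$ there, and must
therefore vanish at some $x\in\Delta^{n-1}$. Take
$\mathcal B=\{S:\psi'_S(x)>0\}$.
\end{proof}

\section{Discussion and conclusion}\label{sec:Conclusion}

Complementary slackness with reversed constraints is governed by the reversed
region. For sublinear perturbations only its Euler characteristic matters,
and the degree of the cover is the complete obstruction. For linear programs
the complete obstruction is the diffeomorphism type of the rounded region.
The difference arises because a linear program without complementary points
produces an isotopy as its objective value increases. Prime powers enter only
through the Euler characteristic, which explains why the linear theorem holds
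for many more groups.

Three questions are not settled here. First, the converse in
Theorem~\ref{Linear} may append interior constraints, and we do not
characterize the fixed lists of constraints that have a complementary point
for every right-hand side. Second, Theorem~\ref{Groups} concerns the
relabelings $p_i\mapsto\pm p_i$. Relabelings by other elements of the
symmetry group are not covered. Third, when $D$ or $\partial D$ is not simply
connected, or the dimension is small, Theorem~\ref{Count} only places the
least number of complementary points between a homological bound and a
handle number.

\end{document}
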